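# A Moment Identity for the Degeneracy of Unstable Discrete Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schweinberger (2011) proved that a discrete exponential family distribution on $N$ variables, each with a fixed finite number of values, concentrates on its approximate modes if the range of its log-probabilities grows faster than $N$. We obtain this theorem at full strength from one identity and Markov's inequality. The identity states that the expected reciprocal probability of an outcome equals the number of outcomes. It also yields Schweinberger's results on sufficient statistics and mean-value parameters, in which the natural parameters are fixed and one unstable statistic, with non-zero parameter, dominates the others. The proofs need no auxiliary thresholds, no log odds of events, and no separate arguments for positive and negative parameters. The ingredients are classical. For the main theorem alone, the proof is a condensed form of a counting argument known in differential privacy.

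Key words: degeneracy, discrete exponential families, instability, Markov's inequality, random graphs.

## 1 Introduction

This note concerns exponential families on finite sample spaces, such as the random graph models of Frank and Strauss (1986). Some of these models put nearly all of their mass on extreme configurations (Strauss 1986, Handcock 2003). Schweinberger (2011), adapting a notion of Ruelle (1969), found a general cause. Call a distribution on $M^N$ outcomes, with $M$ fixed, unstable if the range of its log-probabilities grows faster than $N$. His main theorem (his Theorem 2) states that unstable distributions concentrate on their approximate modes. His Theorems 3–5 and Corollaries 1–2 give the corresponding conclusions for a dominating unstable statistic and its mean. Kaplan et al. (2020) extended the main theorem to arbitrary strictly positive distributions on such spaces and explained it by a reverse pigeonhole principle.

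Schweinberger's proof introduces a second threshold $\delta<\epsilon$, bounds the probability of the $\epsilon$-modes from below and that of their complement from above, and shows that the log odds diverge. The argument is repeated for each sign of the parameter of an unstable statistic. A further partition of the sample space then handles the means.

We replace these steps by the observation that, if $Y$ has a strictly positive mass function $p$ on a finite set $\mathcal Y$, then

$$E\left[\frac{1}{p(Y)}\right]=|\mathcal Y|. \tag{1}$$

Markov's inequality turns (1) into the theorems on degeneracy, and Jensen's inequality turns it into the corollaries on means.

None of these tools is new. Identity (1) is folklore, and is a case of the harmonic mean identity used by Newton and Raftery (1994). The closest earlier argument we know is the utility bound for the exponential mechanism (McSherry and Talwar 2007; Dwork and Roth 2014, Theorem 3.11). It bounds the mass of the low-scoring outcomes by their number times their largest weight, divided by the weight of a mode, and it too proves the main theorem in a few lines. The bound on the mean score of a Gibbs distribution that underlies Section 3 is also known (e.g., Bassily et al. 2016). What we add is the derivation of all six of Schweinberger's degeneracy statements from one exact sum. For the main theorem alone, our gain over the differential privacy argument is one of presentation, and we do not claim a strictly simpler idea.

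Section 2 states the results on sensitivity and degeneracy, Section 3 treats mean-value parameters, and Section 4 specializes to random graphs. Section 5 compares the proofs. The proofs are given in the Appendix and use none of the cited results.

## 2 Instability, moments, and degeneracy

Fix a set $\mathcal Z$ of $M<\infty$ elements. Let $Y_N$ take values in $\mathcal Y_N=\mathcal Z^N$, with mass function

$$p_\theta(y)=\exp[q_\theta(y)-\psi_N(\theta)],\qquad q_\theta(y)=\eta_N(\theta)^T g_N(y). \tag{2}$$

Here $\eta_N(\theta)$ is the vector of natural parameters, $g_N(y)$ is the vector of sufficient statistics, and $\psi_N(\theta)$ normalizes. The family may be curved. Limits are taken with $\theta$ fixed and $N\to\infty$, possibly along a subsequence such as $N=\binom n2$.

Adding a constant to $q_\theta$ or to a statistic leaves the distribution unchanged. When discussing $q_\theta$, we therefore translate it to have minimum $0$ and write $S_N$ for its maximum. When discussing a statistic $g_{N,k}$, we translate it to have minimum $0$ and write $U_{N,k}$ for its maximum. The following definitions are equivalent to those of Schweinberger (2011).

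**Definition: unstable distributions, unstable and stable statistics.** The distribution $P_\theta$ is unstable if $S_N/N\to\infty$. The statistic $g_{N,k}$ is unstable if $U_{N,k}/N\to\infty$, and stable if $U_{N,k}=O(N)$. □

### 2.1 Examples

For undirected graphs on $n$ nodes, $M=2$ and $N=\binom n2$. The number of edges has maximum $N$ and is stable. The numbers of 2-stars and triangles have maxima $(n-2)N$ and $(n-2)N/3$, respectively, and are unstable.

### 2.2 Instability and sensitivity

Call two outcomes neighbors if they differ in exactly one coordinate. For completeness we record Schweinberger's Theorem 1, in the finite-$N$ form of Kaplan et al. (2020). Its proof is his path argument, and it is not used in what follows.

**Theorem 1.** If $S_N>0$, there are neighbors $x,y\in\mathcal Y_N$ with $\log[p_\theta(y)/p_\theta(x)]\ge S_N/N$. Hence, if $P_\theta$ is unstable, the largest log odds between neighbors tends to infinity. □

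### 2.3 Instability and degeneracy

For $0<\epsilon<1$, the set of $\epsilon$-modes is

$$\mathcal M_{\epsilon,N}=\{y\in\mathcal Y_N: q_\theta(y)>(1-\epsilon)S_N\}.$$

The main theorem follows, with a bound valid for each $N$.

**Theorem 2.** For all $N$ and all $0<\epsilon<1$,

$$P_\theta(Y_N\notin\mathcal M_{\epsilon,N})\le M^N\exp[-\epsilon S_N]. \tag{3}$$

Hence, if $P_\theta$ is unstable, $P_\theta(Y_N\in\mathcal M_{\epsilon,N})\to1$ for every $0<\epsilon<1$. □

The proof uses nothing about the form of $q_\theta$. Taking $q_\theta=\log p-\min\log p$ therefore gives the extension of Kaplan et al. (2020) as well.

Now let $q_\theta=\sum_{k=1}^K\theta_k\,g_{N,k}$, with $K$ fixed, $\theta_K\ne0$, and $U_{N,K}>0$. The relative distance of $g_{N,K}$ from the extreme value favored by $\theta_K$ is

$$D_N(y)=\begin{cases}g_{N,K}(y)/U_{N,K}&\text{if }\theta_K<0,\\ 1-g_{N,K}(y)/U_{N,K}&\text{if }\theta_K>0.\end{cases}$$

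Its size is controlled by

$$b_N=\frac{N\log M+\sum_{k<K}|\theta_k|\,U_{N,k}}{|\theta_K|\,U_{N,K}}. \tag{4}$$

**Theorem 3.** For the $K$-parameter family just described and all $0<\epsilon<1$,

$$P_\theta(D_N(Y_N)\ge\epsilon)\le\exp\big[-|\theta_K|\,U_{N,K}\,(\epsilon-b_N)\big]. \tag{5}$$

If $g_{N,K}$ is unstable and $U_{N,k}/U_{N,K}\to0$ for each $k<K$, then $b_N\to0$ and $P_\theta(D_N(Y_N)<\epsilon)\to1$. □

The event $D_N<\epsilon$ is $g_{N,K}<\epsilon\,U_{N,K}$ when $\theta_K<0$, and $g_{N,K}>(1-\epsilon)U_{N,K}$ when $\theta_K>0$. These are the events in Schweinberger's Theorems 3–5. Given that $g_{N,K}$ is unstable, the condition $U_{N,k}/U_{N,K}\to0$ holds in each of those theorems:

- It is vacuous when $K=1$ (his Theorem 3).
- It is automatic when the other statistics are stable (his Theorem 4).
- It is the dominance assumption of his Theorem 5.

## 3 Impact of instability on mean-value parameters

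Let $\mu_{N,K}(\theta)=E_\theta[g_{N,K}(Y_N)]$. The next result contains Schweinberger's Corollaries 1 and 2. It is obtained directly from (1), without passing through tail probabilities.

**Corollary 1.** For the family of Theorem 3,

$$E_\theta[D_N(Y_N)]\le b_N. \tag{6}$$

If $g_{N,K}$ is unstable and $U_{N,k}/U_{N,K}\to0$ for each $k<K$, then $\mu_{N,K}(\theta)/U_{N,K}$ tends to $0$ when $\theta_K<0$ and to $1$ when $\theta_K>0$. □

## 4 Applications to random graphs

Consider graphs on $n\ge3$ nodes, with parameter $\theta_1$ on the number of edges and $\theta_2\neq0$ on the number of 2-stars. Substituting the maxima of Section 2.1 into (4) gives

$$b_N=\frac{\log2+|\theta_1|}{|\theta_2|\,(n-2)}.$$

With triangles in place of 2-stars, $b_N$ is three times as large.

The bounds are informative for small graphs. Take $n=32$ and $\theta_1=-1$, as in Schweinberger's simulations, and $|\theta_2|\ge1$. By (6), the expected proportion of 2-stars is within $0.057$ of $0$ or $1$, according to the sign of $\theta_2$. In the triangle model, the expected proportion of triangles is within $0.17$ of $0$ or $1$.

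## 5 Discussion

Arguments that estimate the mass of an exceptional set must first fix a threshold, and then bound the size of the set and the weights in it. The sum in (1) runs over the whole sample space, and its summand is constant. It is therefore evaluated exactly, and the same evaluation serves for every threshold and for the mean. Writing out Markov's inequality recovers the exponential mechanism bound, which is why we claim no new mechanism behind (3). Our step-by-step comparison is with that bound and with Schweinberger's proofs. We have not made one with the appendix of Kaplan et al. (2020).

The instability assumption in Theorem 2 cannot be replaced by $S_N\ge CN$ for any fixed $C$. For $N$ independent Bernoulli variables with natural parameter $\theta\ne0$, we have $S_N=|\theta|N$. By the law of large numbers, $1-q_\theta(Y_N)/S_N$ tends in probability to $1/(1+e^{|\theta|})$. The probability of the $\epsilon$-modes therefore tends to $0$ for every smaller $\epsilon$.

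## A Appendix: proofs

**Proof of Theorem 1.** Pass from a minimizer of $q_\theta$ to a maximizer by changing one coordinate at a time, in at most $N$ steps. The increments of $\log p_\theta$ sum to $S_N>0$, so one of them is at least $S_N/N$. □

**Proof of Theorem 2.** For any $x\in\mathcal Y_N$,

$$E_\theta\exp[q_\theta(x)-q_\theta(Y_N)]=\sum_{y\in\mathcal Y_N}p_\theta(y)\,\frac{p_\theta(x)}{p_\theta(y)}=M^Np_\theta(x)\le M^N. \tag{7}$$

Take $x$ with $q_\theta(x)=S_N$. Markov's inequality gives

$$P_\theta\big(S_N-q_\theta(Y_N)\ge\epsilon S_N\big)\le M^Ne^{-\epsilon S_N}.$$

This is (3), and the right-hand side tends to $0$ when $S_N/N\to\infty$. □

**Proof of Theorem 3 and Corollary 1.** Put $a_N=|\theta_K|\,U_{N,K}$ and choose $x$ with $D_N(x)=0$. For every $y$, the $K$-th term of $q_\theta(x)-q_\theta(y)$ equals $a_ND_N(y)$, and the $k$-th term is at least $-|\theta_k|\,U_{N,k}$ for $k<K$. So (7) gives

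$$E_\theta\exp[a_ND_N(Y_N)]\le M^N\exp\Big[\sum_{k<K}|\theta_k|\,U_{N,k}\Big]=\exp[a_Nb_N].$$

Markov's inequality yields (5), and Jensen's inequality yields (6).

If $g_{N,K}$ is unstable and $U_{N,k}/U_{N,K}\to0$ for each $k<K$, then $a_N\to\infty$ and, by (4), $b_N\to0$. Both bounds then tend to $0$. Finally, $E_\theta[D_N(Y_N)]$ is non-negative and equals $\mu_{N,K}(\theta)/U_{N,K}$ for $\theta_K<0$ and $1-\mu_{N,K}(\theta)/U_{N,K}$ for $\theta_K>0$. □
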